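\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{ass}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\newcommand{\PP}{{\rm P}}
\newcommand{\E}{{\rm E}}
\newcommand{\I}{\mathbb I}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{ANOVATS revisited: A short proof of asymptotic size and consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marine surveys produce short, serially dependent records whose mean levels must be compared across regions. The subsampling test ANOVATS was designed for this task by Goto, Solvang, Taniguchi and Falkenhaug, whose main theorem states that it has the nominal asymptotic size and is consistent. We give a short, self-contained proof. Consistency comes from the Cauchy--Schwarz inequality, which bounds all subsample statistics at once and shows that the $p$-value equals zero with probability tending to one. The size comes from counting the subsample statistics above a fixed threshold. No convergence theorem for subsampling distributions or their quantiles is used, and four moments suffice. We also show that the size assertion needs a nonzero long-run covariance matrix, a condition left implicit in the original statement.
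\end{abstract}

\noindent\textit{Keywords:} homogeneity test, strong mixing, subsampling, time series analysis.

\section{Introduction}

Ecosystem assessments often ask whether a quantity such as zooplankton biomass has the same mean in several sea areas. The observations are dependent over time and between areas, and there are too few of them to estimate a spectral density reliably. For this situation, \citet{gstf25} proposed ANOVATS, which compares the between-group sum of squares with its values on overlapping blocks of the data. Their Theorem~2.1 justifies the test: the rejection probability tends to the nominal level under homogeneity and to one otherwise.

Their proof, modelled on that of \citet[Theorem~4.2]{g22}, has three ingredients. Summability of cumulants of all orders gives a central limit theorem. Proposition~7.3.1 of \citet{prw99} gives uniform convergence of the subsampling distribution. Under the alternative, the statistics are then expanded into signal, noise and cross terms, and the $p$-value is compared with the tail of the null limit.

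The shortest earlier route known to us is the general theory of subsampling tests in \citet[Section~3.5]{prw99}; see also \citet{prw01} and, for a recent extension to heavy tails, \citet{fmp26}. Given a central limit theorem, one proves that the subsampling distribution converges, deduces that its quantiles converge, and applies Slutsky's theorem. For consistency, these three steps are repeated for the unscaled statistics, whose subsampling distribution tends to a point mass.

We replace the whole second pass by one deterministic inequality, \eqref{eq:cs}. It requires nothing about the dependence between blocks, and it gives a stronger conclusion. From the first pass we keep only the variance calculation of \citet{pr94}, at a fixed threshold, and go from there directly to the rejection probability. The monotonicity behind this last step also underlies the usual quantile comparisons (e.g., \citealt{rs12}), and asymptotic uniformity of subsampling $p$-values is well known (e.g., \citealt{sp13}). Thus our size argument is a shortening of the standard one, while our consistency argument is different.

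Section~2 describes the test and states the results. Section~3 illustrates the degenerate case, and Section~4 concludes. The theorem is proved in Section~\ref{sec:main} of the Appendix. Like the earlier proofs, it uses the classical central limit theorem for a sample mean, and Section~\ref{sec:clt} includes a short proof of that as well.

\section{Statistical methodology}

\subsection{The ANOVATS method}

The $p$-dimensional observations from $a\ge2$ groups follow
\[
\bm z_{it}=\bm\mu+\bm\psi_i+\bm e_{it},\qquad i=1,\ldots,a;\ t=1,\ldots,n.
\]
The effects $\bm\psi_i$ are fixed and sum to zero, and $\bm e_t=(\bm e_{1t}^\top,\ldots,\bm e_{at}^\top)^\top$, $t\in\mathbb Z$, is strictly stationary with mean zero. With $\bm\psi=(\bm\psi_1^\top,\ldots,\bm\psi_a^\top)^\top$, testing equality of the effects means testing
\[
H_0:\bm\psi=\bm0\qquad\text{against}\qquad H_1:\bm\psi\ne\bm0.
\]

Let $\bm C=(\bm I_a-a^{-1}\bm1_a\bm1_a^\top)\otimes\bm I_p$ be the matrix that subtracts the average over groups, and put
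\[
\bm x_t=\bm C\bm e_t,\qquad
\bm y_t=\bm C(\bm z_{1t}^\top,\ldots,\bm z_{at}^\top)^\top=\bm\psi+\bm x_t.
\]
Write $|\cdot|$ for the Euclidean norm, $b<n$ for the block length, and $N=n-b+1$. In this notation the statistics of \citet{gstf25} are
\[
T_n=\frac{|\bm y_1+\cdots+\bm y_n|^2}{n},\qquad
T_{n,b,t}=\frac{|\bm y_t+\cdots+\bm y_{t+b-1}|^2}{b(1-b/n)},\quad t=1,\ldots,N.
\]
The test rejects at level $\varphi\in(0,1)$ if
\[
p_n:=\frac1N\sum_{t=1}^N\I\{T_{n,b,t}>T_n\}<\varphi.
\]

\begin{ass}\label{as}
\begin{enumerate}
\item[(i)] Let $\alpha(m)$ be the supremum of $|\PP(A\cap B)-\PP(A)\PP(B)|$ over $k\in\mathbb Z$, $A\in\sigma(\bm e_t:t\le k)$ and $B\in\sigma(\bm e_t:t\ge k+m)$. Then $\alpha(m)=O(\rho^m)$ for some $\rho\in(0,1)$.
\item[(ii)] $\E|\bm e_0|^4<\infty$.
\end{enumerate}
\end{ass}

\begin{rem}
Part (i) is the mixing condition of \citet{gstf25}. Part (ii) is weaker than their requirement that all moments be finite.
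\end{rem}

\begin{rem}
Under Assumption~\ref{as}, the autocovariances of $\bm x_t$ decay geometrically, and
\begin{equation}\label{eq:clt}
\frac1{\sqrt n}\sum_{t=1}^n\bm x_t\xrightarrow{d}\bm Z\sim\mathcal N(\bm0,\bm\Sigma),
\qquad \bm\Sigma:=\sum_{h\in\mathbb Z}\E\,\bm x_0\bm x_h^\top .
\end{equation}
This is classical \citep{r56,i62}; see Section~\ref{sec:clt} for a proof. The matrix $\bm\Sigma$ is called $\bm H$ in Remark~2.2 of \citet{gstf25}.
\end{rem}

\begin{theorem}\label{thm}
Let Assumption~\ref{as} hold, let $\varphi\in(0,1)$, and let $b\to\infty$ and $b/n\to0$ as $n\to\infty$.
\begin{enumerate}
\item[(i)] Under $H_0$, if $\bm\Sigma\ne\bm0$, then $\PP(p_n<\varphi)\to\varphi$.
\item[(ii)] Under $H_1$, $\PP(p_n=0)\to1$. In particular, $\PP(p_n<\varphi)\to1$.
\end{enumerate}
\end{theorem}

The condition $\bm\Sigma\ne\bm0$ is not written in the original theorem, although it is implicit in the description of the null limit through the positive eigenvalues of $\bm\Sigma$. Nothing is lost by stating it, because the size assertion fails for every process that it excludes.

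\begin{prop}\label{prop}
In the setting of Theorem~\ref{thm}, let $H_0$ hold and $\bm\Sigma=\bm0$. If $\bm x_0=\bm0$ almost surely, then $\PP(p_n<\varphi)=1$ for all $\varphi\in(0,1)$. Otherwise there is $\varphi_0>0$ such that $\PP(p_n<\varphi)\to0$ for all $\varphi\in(0,\varphi_0)$.
\end{prop}

The proof is in Section~\ref{sec:deg}. It plays no part in the proof of Theorem~\ref{thm}.

\subsection{Levels for post-ANOVATS procedures}

When the test is applied repeatedly to cluster the areas, it is useful to let the level tend to zero. Remark~2.3 of \citet{gstf25} permits this under a lower bound on the level, obtained from a chi-squared tail inequality. Theorem~\ref{thm} makes that bound unnecessary.

\begin{rem}
Let $\bm\Sigma\ne\bm0$, and let $\varphi_n$ be any positive sequence tending to zero. For each fixed $\varphi\in(0,1)$ and all large $n$, we have $\{p_n=0\}\subset\{p_n<\varphi_n\}\subset\{p_n<\varphi\}$. Hence $\PP(p_n<\varphi_n)$ tends to zero under $H_0$ and to one under $H_1$.
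\end{rem}

\section{Demonstration example}

Both cases of Proposition~\ref{prop} occur under the original assumptions. Let $a=2$, $p=1$ and $\bm\psi=\bm0$, and let the $\nu_{it}$ be independent standard normal variables.
\begin{enumerate}
\item \textbf{Common disturbances:} If $e_{1t}=e_{2t}=\nu_{1t}$, all the statistics vanish. Thus $p_n=0$, and the test always rejects.
\item \textbf{Differenced disturbances:} If $e_{it}=\nu_{it}-\nu_{i,t-1}$, the sum in \eqref{eq:clt} telescopes. Thus $\bm\Sigma=\bm0$ although $\bm x_0\ne\bm0$ almost surely, and the rejection probability tends to zero at all small levels.
\end{enumerate}

\section{Conclusion}

Given the central limit theorem for the mean, the validity of ANOVATS follows from the inequalities of Chebyshev and Cauchy--Schwarz. The argument covers every block length allowed in the original theorem and needs only four moments. It also shows that zero $p$-values, such as those in the zooplankton analyses of \citet{gstf25}, are the typical large-sample outcome under a fixed alternative.

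\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{thm}}\label{sec:main}

\textit{Size.} Under $H_0$, \eqref{eq:clt} gives $T_n\xrightarrow{d}|\bm Z|^2$. Each $T_{n,b,t}$ is distributed as $T_b/(1-b/n)$, which has the same limit. Since $\bm\Sigma\ne\bm0$, this limit is a nonempty sum of positive multiples of independent $\chi_1^2$ variables, so it has no atoms. Given $u\in(0,1)$, choose $c$ with $\PP(|\bm Z|^2>c)=u$ and put
\[
q_n=\frac1N\sum_{t=1}^N\I\{T_{n,b,t}>c\}.
\]
Then $\PP(T_n>c)\to u$ and $\E q_n\to u$. By the definition of $\alpha$, the $s$th and $t$th indicators have covariance at most $\alpha(b)$ when $|s-t|\ge2b$. There are at most $4bN$ other pairs $(s,t)$, so
\begin{equation}\label{eq:var}
\Var q_n\le\alpha(b)+4b/N\to0.
\end{equation}
Hence $q_n\to u$ in probability. Now $p_n\le q_n$ if $T_n>c$, and $p_n\ge q_n$ otherwise. Therefore
\begin{equation}\label{eq:compare}
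\PP(T_n>c)-\PP(q_n\ge\varphi)\le\PP(p_n<\varphi)\le\PP(T_n>c)+\PP(q_n<\varphi).
\end{equation}
The left side tends to $u$ if $u<\varphi$, and the right side tends to $u$ if $u>\varphi$. Letting $u$ approach $\varphi$ from each side proves (i).

\medskip\noindent
\textit{Consistency.} For $n\ge2b$, the Cauchy--Schwarz inequality, used twice, gives
\begin{equation}\label{eq:cs}
T_{n,b,t}\le2\sum_{j=t}^{t+b-1}|\bm y_j|^2\le2\Bigl(b\sum_{j=1}^n|\bm y_j|^4\Bigr)^{1/2}.
\end{equation}
The right side does not depend on $t$ and has second moment $4bn\,\E|\bm y_0|^4=o(n^2)$. Thus $\max_tT_{n,b,t}/n\to0$ in probability. Under $H_1$, \eqref{eq:clt} gives $T_n/n\to|\bm\psi|^2>0$ in probability. So, with probability tending to one, no $T_{n,b,t}$ exceeds $T_n$, which is (ii).\qed

\subsection{Proof of the convergence in (\ref{eq:clt})}\label{sec:clt}

This subsection is classical and is included for completeness. We use a covariance inequality of the type due to \citet{d68}, derived from Hoeffding's identity as in \citet{r93}, and then the blocking method of \citet{b27}.

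If $U$ and $V$ are real functions of $(\bm e_t)_{t\le s}$ and $(\bm e_t)_{t\ge s+m}$, respectively, with finite fourth moments, then
\begin{equation}\label{eq:cov}
|\Cov(U,V)|\le64\,\alpha(m)^{1/3}\|U\|_4\|V\|_4.
\end{equation}
To see this, scale so that $\|U\|_4=\|V\|_4=1$. Hoeffding's identity \citep[Lemma~2]{l66}, valid for all square-integrable variables, reads
\[
\Cov(U,V)=\iint_{\mathbb R^2}\Cov(\I\{U>u\},\I\{V>v\})\,du\,dv.
\]
The absolute value of the integrand is at most $\alpha(m)$. It is also at most $\min\{\PP(U>u),\PP(U\le u)\}\le\min(1,u^{-4})$, and likewise at most $\min(1,v^{-4})$. Take the geometric mean of these three bounds and use $\int\min(1,|u|^{-4/3})\,du=8$ to obtain \eqref{eq:cov}. In particular, the autocovariances of $\bm x_t$ decay geometrically.

Fix $\bm\theta\in\mathbb R^{ap}$ and put $\xi_t=\bm\theta^\top\bm x_t$ and $\sigma^2=\bm\theta^\top\bm\Sigma\bm\theta$. Let $g=\lfloor n^{1/10}\rfloor$, $\ell=g^2$ and $k=\lfloor n/(\ell+g)\rfloor$, so that $k\ell/n\to1$. Define
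\[
B_j=n^{-1/2}\sum_{t=1}^{\ell}\xi_{(j-1)(\ell+g)+t},\qquad j=1,\ldots,k.
\]
These blocks omit $n-k\ell$ terms, so
\[
\E\Bigl(n^{-1/2}\sum_{t=1}^n\xi_t-\sum_{j=1}^kB_j\Bigr)^2
\le\frac{n-k\ell}{n}\sum_{h\in\mathbb Z}|\E\xi_0\xi_h|\to0.
\]
Splitting off one block at a time and applying \eqref{eq:cov} to real and imaginary parts gives
\[
\bigl|\E e^{{\rm i}(B_1+\cdots+B_k)}-(\E e^{{\rm i}B_1})^k\bigr|\le256\,k\,\alpha(g)^{1/3}\to0.
\]
Moreover, $\E B_1=0$,
\[
k\,\E B_1^2=\frac{k\ell}{n}\sum_{|h|<\ell}\Bigl(1-\frac{|h|}{\ell}\Bigr)\E\xi_0\xi_h\to\sigma^2,
\qquad
k\,\E|B_1|^3\le\frac{k\ell^3}{n^{3/2}}\E|\xi_0|^3=O(n^{-1/10}).
\]
By Taylor's formula, $\E e^{{\rm i}B_1}=1-\{\sigma^2/2+o(1)\}/k$, whose $k$th power tends to $e^{-\sigma^2/2}$. Hence $\E\exp({\rm i}n^{-1/2}\sum_{t=1}^n\xi_t)\to e^{-\sigma^2/2}$ for every $\bm\theta$, and L\'evy's continuity theorem gives \eqref{eq:clt}.\qed

\subsection{Proof of Proposition \ref{prop}}\label{sec:deg}

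If $\bm x_0=\bm0$ almost surely, all the statistics vanish and $p_n=0$.

Otherwise the centered vector $\bm x_0$ has two distinct points in its support. Choose $\varepsilon>0$ and balls $A$ and $B$ around these points whose distance from each other exceeds $2\varepsilon$. Put $\varphi_0=\PP(\bm x_0\in A)\PP(\bm x_0\in B)/2>0$ and $c=\varepsilon^2/b$. The sums in $T_{n,b,1}$ and $T_{n,b,2}$ differ by $\bm x_{b+1}-\bm x_1$. If $\bm x_1\in A$ and $\bm x_{b+1}\in B$, one of these sums therefore has norm greater than $\varepsilon$. By stationarity,
\[
2\,\PP(T_{n,b,1}>c)\ge\PP(\bm x_1\in A,\ \bm x_{b+1}\in B)\ge2\varphi_0-\alpha(b).
\]
Define $q_n$ as in Section~\ref{sec:main} with this $c$. The bounds \eqref{eq:var} and \eqref{eq:compare} hold for any nonrandom threshold. Since $\liminf\E q_n\ge\varphi_0$, \eqref{eq:var} gives $\PP(q_n<\varphi)\to0$ for $\varphi<\varphi_0$.

Next, $\gamma(h)=\E\,\bm x_0^\top\bm x_h$ decays geometrically and sums to $\operatorname{tr}\bm\Sigma=0$. Thus
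\[
n\,\E T_n=\sum_{|h|<n}(n-|h|)\gamma(h)=-\sum_{h\in\mathbb Z}\min(n,|h|)\,\gamma(h)=O(1),
\]
and Markov's inequality gives $\PP(T_n>c)=O(b/n)\to0$. The right side of \eqref{eq:compare} therefore tends to zero for every $\varphi<\varphi_0$.\qed

\end{document}
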